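# The cost of selecting the kernel in density and intensity estimation

Claude

*Autonomous unpublished manuscript*

AMS subject classification: primary 62G07, secondary 62C20, 60G55.

Key words and phrases: Cox process, Cross-validation, Kernel selection, Minimax regret, Poisson intensity estimation

## Summary

Least squares cross-validation and the Cox process method choose a bandwidth by minimizing the same estimate of mean squared error. That estimate is defined for every kernel, so one may ask how well the entire kernel can be chosen from the data. This paper finds the minimax cost of doing so, up to powers of log n, for bounded densities on a d-dimensional torus under a very weak smoothness condition.

Suppose that the best symmetric probability kernel has mean integrated squared error at most R/n, where R lies between a large constant and n. Then the minimax excess error of a selected kernel is of order $R^{2/3}/n$. For signed kernels with $L_1$ norm at most B and Fourier coefficients bounded by 2, it is $(BR)^{2/3}/n$, provided R exceeds a constant multiple of $B^2$. Estimating the error itself, uniformly over the kernels whose error is at most R/n, is harder and has rate $B^{1/2}R^{3/4}/n$. On a Sobolev ball of order $0<\beta\le2$, the minimax excess over the best probability kernel is $n^{-(8\beta+d)/(8\beta+3d)}$. One estimate of the covariance, substituted in the Cox process formula, attains all of these rates. It is not computationally efficient.

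Section 1 constructs the selector and Section 2 gives the rates. Section 3 carries the rates for selecting a probability kernel over to stationary Cox processes. Section 4 shows that, when B and R are given, the two-thirds rate also holds with one sample used for both selection and smoothing. Section 5 discusses boundaries and other limitations.

## 1. The Estimators

Let $X_1,\dots,X_n$ be independent with density f on $\mathbb T=(\mathbb R/\mathbb Z)^d$. Write $e_k(x)=e^{2\pi ik\cdot x}$ and $|k|=\max_i|k_i|$, and let $\|\cdot\|$ denote the $L_2$ or $\ell_2$ norm. A *kernel* is an even function $\delta\in L_2(\mathbb T)$ with integral one. The bandwidth is regarded as part of δ. The density and intensity estimators are

$$\hat f_\delta(x)=n^{-1}\sum_i\delta(x-X_i),\qquad \hat\lambda_\delta(x)=\sum_i\delta(x-X_i).$$

Let $\theta_k$ and $\varphi_k$ be the Fourier coefficients of f and δ. Put $s_k=n|\theta_k|^2$ and

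$$M(\delta)=\sum_k\{\varphi_k^2+s_k(1-\varphi_k)^2\}.\tag{1.1}$$

For a Poisson process with intensity $nf$, the mean integrated squared error of $\hat\lambda_\delta$ is exactly $nM(\delta)$. For density estimation,

$$n\,\mathrm{MISE}(\delta)=nE\|\hat f_\delta-f\|^2=M(\delta)-\sum_k\varphi_k^2|\theta_k|^2.\tag{1.2}$$

Diggle and Marron (1988) proved that cross-validation coincides with the Cox process selector of Diggle (1985). In the present notation, both replace the spectrum $s_k$ in (1.1) by $n^{-1}|\sum_ie_k(X_i)|^2-1$ and drop the terms free of δ. Those authors extended the score to general kernels. Their topics for further work included optimal rates, the noise in selection, and the choice of kernel. The question studied here combines these three.

For a fixed kernel shape, cross-validation is asymptotically optimal; see Stone (1984) and, for intensities, Brooks and Marron (1991). Its excess error in smooth cases is of order $n^{-1}$ (Hall and Marron 1987). Best kernels for a known f go back to Watson and Leadbetter (1963) and Epanechnikov (1969), and Hall and Marron (1988) treat the choice of kernel order.

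The closest earlier results are the oracle inequalities of Dalelane (2005) and Rigollet (2006), for kernels with a monotone Fourier transform; see also Efromovich (2008). Rigollet and Tsybakov (2007) and Lerasle, Magalhães and Reynaud-Bouret (2016) work from finite lists of estimators. In Gaussian noise, Ostrovskii, Harchaoui, Juditsky and Nemirovski (2018) compete with filters whose *transforms* have small $\ell_1$ norm, for signals near a shift-invariant subspace.

No assumption on shape is made here. For $B\ge1$ define

$$\mathcal K_B=\Big\{\delta:\ \int|\delta|\le B,\ \ \sup_k|\varphi_k|\le2\Big\}.$$

Thus $\mathcal K_1$ consists of all symmetric, square integrable probability densities. This freedom can matter a great deal. If $d=1$ and $f(x)=f_0(jx)$ for a positive integer j, the kernel $\delta_0(jx)$ performs for f exactly as $\delta_0$ does for $f_0$. A kernel with monotone transform needs variance of order $j/n$ to see the signal at all.

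The usual score cannot be minimized over $\mathcal K_1$. Let δ spread mass $n^{-2}$ uniformly over a symmetric set of measure a containing $\pm(X_1-X_2)$, and the remaining mass uniformly over $\mathbb T$. Then

$$\int\hat f_\delta^2-2n^{-2}\sum_{i\ne j}\delta(X_i-X_j)\le2-\frac{2}{n^4a},$$

which tends to $-\infty$ as $a\to0$. We therefore keep (1.1) and change the estimate of the spectrum.

Put $N=\lceil\exp(\log^2n)\rceil$, $L=\log N$ and $\Omega=\{k:0<|k|\le N\}$. Divide Ω into the *shells* $\Omega_l=\{k\in\Omega:2^{l-1}<|k|\le2^l\}$, $l\ge0$. For positive integers $m\le N$ and $b\le n$, let $\mathcal P(m,b)$ be the set of sequences

$$p_k=\frac bm\sum_{j=1}^ma_j\cos(2\pi k\cdot u_j),\qquad k\in\Omega,$$

where $a_j\in\{-1,0,1\}$ and the $u_j$ lie on the grid of mesh $N^{-2}$. Put $\varepsilon=\varepsilon(m,b)=bL/\sqrt m$ and $[z]_t=\operatorname{sign}(z)(|z|-t)_+$. Operations on sequences are coordinatewise. A *contrast of size m* is either zero or a sequence

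$$[p-p']_{2\varepsilon}\,[2-p-p']_{2\varepsilon},\qquad p,p'\in\mathcal P(m,b).$$

A *test of size m* is a difference of two contrasts of sizes at most m, multiplied by the indicator of a shell. There are at most $e^{CmL}$ tests of size m, with C depending only on d.

Take two disjoint groups of $h=\lfloor n/4\rfloor$ observations, and let $\hat\theta_k$ be the empirical Fourier coefficients of the first. For a test w of size m, put $g_w=\sum w_k\hat\theta_ke_k$. Truncate the values of $g_w$ at $\pm\|g_w\|\sqrt n/(L\sqrt m)$. Let $T(w,m)$ be n times the average of the truncated function over the second group. This is a hold-out estimate of $\sum w_ks_k$.

On each shell, let $\hat s$ minimize $\sum\hat s_k/(1+\hat s_k)$ among the nonnegative vectors satisfying

$$\big|\hat s_k^{1/2}-n^{1/2}|\hat\theta_k|\big|\le L,\qquad\Big|\sum w_k\hat s_k-T(w,m)\Big|\le L^{10}\Big\{m\sum w_k^2(1+n|\hat\theta_k|^2)\Big\}^{1/2}\tag{1.3}$$

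for every k and every test on that shell. If no such vector exists, or if $n<4$, put $\hat s=0$. Since $s/(1+s)$ is the minimum of $\varphi^2+s(1-\varphi)^2$, this is the spectrum compatible with the data whose ideal linear smoother has the least error. Finally, put

$$\hat M(\delta)=\sum_k\varphi_k^2+\sum_{k\in\Omega}\hat s_k(1-\varphi_k)^2,\qquad\hat\delta_B=\arg\min_{\mathcal K_B}\hat M.$$

Both M and $\hat M$ have unique minimizers on $\mathcal K_B$, since this set is closed and convex in $L_2$.

Several ingredients are borrowed. Approximation by random sums is Maurey's method (Pisier 1981), and its use in Lemma A.2 is in the spirit of Rudelson and Vershynin (2008). Davies and Kovac (2001) choose the simplest fit that passes a family of tests. For truncation as a way to obtain Gaussian-type deviations, see Catoni (2012). The lower bounds use Ingster's random sign mixtures (Ingster and Suslina 2003), and the exchange of half samples in Section 4 is as in Schick (1986).

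## 2. The Cost of Selection

Throughout, n is sufficiently large. The threshold for n and the positive constants $c,C,C_0$ depend only on d, and on β and A where these appear. The notation $a\lesssim b$ means $a\le(\log n)^Cb$. An event is *negligible* if its probability is at most $e^{-cL^2}$, which is less than any power of $1/N$.

Let $\mathcal F$ be the set of densities with

$$f\le L,\qquad\sum_{|k|>N}|\theta_k|^2\le n^{-1},$$

and let $\mathcal F(B,R)$ be the subset on which $\inf_{\mathcal K_B}M\le R$. For $\beta>0$ and $A\ge2$, the Sobolev ball

$$\mathcal S(\beta,A)=\Big\{f:\ f\le A,\ \sum|k|^{2\beta}|\theta_k|^2\le A\Big\}$$

lies in $\mathcal F$. The *regret* of a data-driven kernel $\hat\delta\in\mathcal K_B$ is

$$\rho_B(\hat\delta,f)=EM(\hat\delta)-\inf_{\mathcal K_B}M.$$

By (1.2), $\rho_B/n$ is within $4L/n$ of the expected excess of $\mathrm{MISE}(\hat\delta)$ over its smallest value.

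**Theorem 2.1:** *(a) If $B^2\le R\le nL$, then $\rho_B(\hat\delta_B,f)\lesssim(BR)^{2/3}$ for every $f\in\mathcal F(B,R)$.*

*(b) If $C_0B^2\le R\le n/\log^2n$, then every selector has regret at least $c(BR)^{2/3}$ at some $f\in\mathcal F(B,R)$.*

The selector does not use R. The constant kernel has $M\le nL$, so over all of $\mathcal F$ the minimax excess MISE among probability kernels is $n^{-1/3}$, up to logarithms. The same selector also exploits smoothness at the optimal rate.

**Theorem 2.2:** *Let $0<\beta\le2$. Then $\rho_1(\hat\delta_1,f)\lesssim n^{2d/(8\beta+3d)}$ for every $f\in\mathcal S(\beta,A)$. Every selector has $\rho_1\ge cn^{2d/(8\beta+3d)}$ at some $f\in\mathcal S(\beta,A)$.*

With two derivatives in one dimension, the minimax excess MISE is thus $n^{-17/19}$, up to logarithms.

A score is usually justified by showing that it is close to M, apart from a constant. For a data-driven score $\hat S$, define

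$$\mathrm{Err}(\hat S)=\sup\big|\{\hat S(\delta)-\hat S(\delta')\}-\{M(\delta)-M(\delta')\}\big|,$$

where the supremum is over $\delta,\delta'\in\mathcal K_B$ with $M(\delta),M(\delta')\le R$.

**Theorem 2.3:** *(a) If $B^2\le R\le nL$, then $E\,\mathrm{Err}(\hat M)\lesssim B^{1/2}R^{3/4}$ for every $f\in\mathcal F(B,R)$.*

*(b) If $C_0B^2\le R\le n/\log^2n$, then every score has $E\,\mathrm{Err}(\hat S)\ge cB^{1/2}R^{3/4}$ at some $f\in\mathcal F(B,R)$.*

Relative to R, selection costs $(B^2/R)^{1/3}$, while estimation of the error costs $(B^2/R)^{1/4}$. A uniform bound on the error of a score therefore cannot yield Theorem 2.1. The first lemma below supplies what is missing: $\hat M$ compares nearby kernels more accurately than distant ones.

**Lemma 2.4:** *Let $f\in\mathcal F$. Outside a negligible event the following holds for all $1\le B\le n$, all $\delta,\delta'\in\mathcal K_B$, all $m\le N$ and all powers of two J. Put*

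$$D=\big|\{\hat M(\delta)-\hat M(\delta')\}-\{M(\delta)-M(\delta')\}\big|,$$

$$Q=\sum(\varphi_k-\varphi_k')^2(1+s_k),\qquad U=M(\delta)+M(\delta').$$

*Then*

$$D\lesssim\sqrt{mQ}+\frac{BU}{\sqrt m}+1,\tag{2.1}$$

$$D\lesssim\sqrt{mQ}+\frac B{\sqrt m}\sum_{|k|>J}s_k+B\sqrt{J^d+U}.\tag{2.2}$$

**Lemma 2.5:** *Let $C_0B^2\le R\le n/\log^2n$. There is a finite set $\mathcal G\subset\mathcal F(B,R)$ such that every estimator $\tilde f$ based on 3n observations, randomized or not, satisfies*

$$\max_{f\in\mathcal G}\Big\{nE\|\tilde f-f\|^2-\inf_{\mathcal K_B}M\Big\}\ge c(BR)^{2/3}.$$

*The members of $\mathcal G$ are trigonometric polynomials of degree at most $CR^{4/(3d)}$, with $f\le3/2$ and $n\|f-1\|^2\le R$.*

Both lemmas, and Theorem 2.3(b), are proved in the appendix.

**Proof of Theorem 2.1:** Let $\delta^*$ minimize M on $\mathcal K_B$, and put $Z=M(\hat\delta_B)-M(\delta^*)$. Apply Lemma 2.4 to $\hat\delta_B$ and $\delta^*$. Then $Z\le D$, because $\hat\delta_B$ minimizes $\hat M$, and $U\le2R+Z$. Along the segment from $\delta^*$ to $\hat\delta_B$, the function M is a quadratic with leading coefficient Q and nonnegative initial slope. Hence $Q\le Z$.

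Let ℓ be the logarithmic factor in (2.1), and take $m=\lceil16\ell^2(BR)^{2/3}\rceil\ge16\ell^2B^2$. Then

$$Z\le\ell\sqrt{mZ}+\frac{\ell B(2R+Z)}{\sqrt m}+\ell\le\frac Z2+\ell^2m+(BR)^{2/3}+\ell,$$

so $Z\lesssim(BR)^{2/3}$. For every sample, $\|\hat\delta_B\|^2\le\hat M(1)$ and $\hat s_k\le(\sqrt n+L)^2$. Thus $M(\hat\delta_B)\le N^C$, and the negligible event contributes $o(1)$. This proves (a).

For (b), take any selector based on at most 2n observations and apply its kernel to n further observations. By (1.2), the resulting estimator has $nE\|\tilde f-f\|^2\le EM(\hat\delta)$. Now use Lemma 2.5. ∎

**Proof of Theorem 2.2:** Let J be a power of two of order $n^{4/(8\beta+3d)}$, and let $m=\lceil J^{d/2}\rceil$. A wrapped Gaussian kernel with bandwidth $t\le1$ has $M\le C(t^{-d}+nt^{2\beta})$, since $\beta\le2$. Therefore

$$\inf_{\mathcal K_1}M\le Cn^{d/(2\beta+d)}\le CJ^d,\qquad\sum_{|k|>J}s_k\le AnJ^{-2\beta}\le CJ^{3d/4}.$$

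With Z as before, (2.2) gives $Z\lesssim\sqrt{mZ}+J^{d/2}$. Hence $Z\lesssim J^{d/2}$, which is the upper bound.

For the lower bound, use Lemma 2.5 with $B=1$ and $R=cn^{3d/(8\beta+3d)}$. On $\mathcal G$ we have $\sum|k|^{2\beta}|\theta_k|^2\le CR^{1+8\beta/(3d)}/n$, which is at most A for small c. Conclude as in Theorem 2.1(b). ∎

**Proof of Theorem 2.3(a):** For the kernels concerned, $U\le2R$ and $Q\le2U$. Take $m=\lceil B\sqrt R\rceil$ in (2.1). On the negligible event, $D\le N^C$. ∎

## 3. Consequences for Intensity Estimation

Let f be a random element of $\mathcal S(\beta,A)$ with a translation invariant law. Given f, let the data form a Poisson process with intensity $\Lambda=\mu f$. This is a stationary Cox process, and $\mu\to\infty$ is the limit studied by Diggle and Marron. Write $M_\mu$ for (1.1) with $s_k=\mu|\theta_k|^2$. Their criterion is

$$\mathrm{MSE}(\delta)=E\int(\hat\lambda_\delta-\Lambda)^2=\mu EM_\mu(\delta).$$

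Minimizing it requires the covariance function of Λ. For a selector, put $\mathrm{MSE}(\hat\delta)=\mu EM_\mu(\hat\delta)$. This is the error of the chosen kernel on a fresh realization with the same Λ. Compute $\hat\delta_1$ as in Section 1, with n the observed number of points, so that one selector serves both problems.

**Theorem 3.1:** *Let $0<\beta\le2$ and $R=\mu^{-1}\inf_{\mathcal K_1}\mathrm{MSE}$. For large μ, every process of the kind just described satisfies*

$$\mathrm{MSE}(\hat\delta_1)-\inf_{\mathcal K_1}\mathrm{MSE}\le(\log\mu)^C\,\mu\,\min\{R^{2/3},\ \mu^{2d/(8\beta+3d)}\}.$$

*For every selector, the corresponding difference is at least $c\mu^{1+2d/(8\beta+3d)}$ for some such process.*

**Proof:** Condition on f and n. The points are then a random sample from f. Put $R_f=\inf_{\mathcal K_1}M_\mu\le C\mu^{d/(2\beta+d)}$.

If $|n-\mu|\le\sqrt\mu\log\mu$, then $M_\mu/M=1+O(\mu^{-1/2}\log\mu)$ uniformly in δ. Theorems 2.1 and 2.2 bound the conditional mean of $M_\mu(\hat\delta_1)-R_f$ by a logarithmic factor times

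$$\min\{R_f^{2/3},\mu^{2d/(8\beta+3d)}\}+R_f\mu^{-1/2}.$$

The last term is at most $CR_f^{1/2}$, so the first absorbs it. The other values of n have total probability less than any power of $1/\mu$. They contribute $o(1)$, since $M_\mu(\hat\delta_1)\le\|\hat\delta_1\|^2+4A\mu$ has conditional mean $O(n^2+\mu)$. Average over f, using $ER_f\le R$ and Jensen's inequality.

For the lower bound put $n=\lfloor\mu\rfloor$. From 2n observations with density $f_0$, one can simulate the Cox process with intensity $\mu f_0(\cdot-\xi)$, where ξ is uniform on $\mathbb T$. The simulation fails only if the Poisson count exceeds 2n, which has probability at most $e^{-c\mu}$. In that case use the constant kernel.

The shift does not affect M. Also $M_\mu\ge M$ and $\inf M_\mu\le\inf M+O(1)$. The lower bound of Theorem 2.2 was proved for randomized selectors using 2n observations, so it applies. ∎

## 4. Consequences for Density Estimation

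The quantity $M(\hat\delta)$ measures the quality of the chosen kernel. It ignores the dependence that arises when the kernel is applied to the sample that chose it. Allowing for this dependence does not change the two-thirds rate.

**Theorem 4.1:** *For given B and R with $B^2\le R\le nL$, there is an estimator $\tilde f$, based on $X_1,\dots,X_n$ alone, such that*

$$\sup_{f\in\mathcal F(B,R)}\Big\{E\|\tilde f-f\|^2-\inf_{\mathcal K_B}\mathrm{MISE}\Big\}\lesssim\frac{(BR)^{2/3}}n.$$

*If $C_0B^2\le R\le n/\log^2n$, the left side is at least $c(BR)^{2/3}/n$ for every estimator.*

The estimator lets each half of the sample choose the kernel for the other half. We identify a kernel with its sequence of Fourier coefficients.

**Lemma 4.2:** *Let $f\in\mathcal F$ and $m\ge1$. Suppose that a rule maps 2h observations to one of at most $e^{CmL}$ kernels ψ, each of degree at most N with $|\psi_k|\le2$, and that $EM(\psi)\lesssim n$. Let $\psi^{(j)}$ and $\hat\theta^{(j)}$, $j=1,2$, be the chosen kernels and the empirical coefficients from two disjoint groups of 2h observations. Then the estimator $\tilde f$ with coefficients $(\psi^{(1)}\hat\theta^{(2)}+\psi^{(2)}\hat\theta^{(1)})/2$ satisfies*

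$$nE\|\tilde f-f\|^2-EM(\psi)\lesssim m.$$

The appendix contains the proof.

**Proof of Theorem 4.1:** The lower bound follows from Lemma 2.5 and (1.2).

For the upper bound take $b=\lceil B\rceil$ and $m=\lceil64L^2(BR)^{2/3}\rceil$, so that $\varepsilon\le(B^2/R)^{1/3}/4\le1/4$. The selector $\hat\delta_B$ uses only 2h observations. Let φ be its coefficients, and use Lemma A.1 to choose $p\in\mathcal P(m,b)$ within ε of φ on Ω. Put $\psi_0=1$ and $\psi_k=0$ for $|k|>N$. On Ω put

$$\psi_k=[p_k]_\varepsilon\ \text{ if }p_k<\tfrac12,\qquad\psi_k=1-[1-p_k]_\varepsilon\ \text{ otherwise.}$$

Then $|\psi_k-\varphi_k|\le2\varepsilon$ on Ω. In the first case $\psi_k$ lies between 0 and $\varphi_k$, and $1-\varphi_k\ge1/4$. In the second it lies between 1 and $\varphi_k$, and $\varphi_k\ge1/4$. Hence

$$M(\psi)\le(1+8\varepsilon)^2M(\hat\delta_B)+1.$$

Since $\varepsilon R\le(BR)^{2/3}$, Theorem 2.1 gives $EM(\psi)-\inf_{\mathcal K_B}M\lesssim(BR)^{2/3}$. Apply Lemma 4.2 and (1.2). ∎

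## 5. Boundaries and Other Limitations

A density on the unit cube may be regarded as a density on $\mathbb T$, usually with jumps across the faces. The class $\mathcal F$ allows such jumps, since a Lipschitz density on the cube has $\sum_{|k|>N}|\theta_k|^2=O(N^{-1})$. The comparison, however, is with periodic kernels. Nothing is claimed about boundary corrected or location dependent kernels.

The powers of log n have not been optimized, and Theorem 2.2 does not cover $\beta>2$. The estimator of Section 4 need not be nonnegative. Finally, (1.3) has an enormous number of constraints. Whether these rates can be reached in polynomial time is left open.

## Appendix

We use one elementary fact repeatedly: if $|z-z_0|\le t$, then $[z]_t$ lies between 0 and $z_0$ and is within 2t of $z_0$.

**Lemma A.1:** *If δ is a kernel with $\int|\delta|\le b$, and $m\le N$, then some $p\in\mathcal P(m,b)$ has $\max_\Omega|p_k-\varphi_k|\le\varepsilon(m,b)$.*

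**Proof:** With probability $b^{-1}\int|\delta|$, draw u from the density proportional to $|\delta|$ and put $a=\operatorname{sign}\delta(u)$. Otherwise put $a=0$. Then $ba\cos(2\pi k\cdot u)$ has mean $\varphi_k$.

By Hoeffding's inequality, an average of m independent copies misses $\varphi_k$ by more than $\varepsilon/2$ with probability at most $2e^{-L^2/8}<1/|\Omega|$. Some realization therefore works for all $k\in\Omega$. Moving the points to the grid costs at most $2\pi db/N\le\varepsilon/2$. ∎

Write $\|g\|_*$ for the sum of the moduli of the Fourier coefficients of g.

**Lemma A.2:** *Let $Y_i$ be at most n independent observations from a density $f\le L$. Let g be a real trigonometric polynomial of degree at most N, and let $x\ge1$.*

*(i) If $\Sigma^2\ge n\|g\|^2$ and $g^\circ$ is g truncated at $\pm\Sigma/\sqrt x$, then with probability at least $1-2e^{-x}$,*

$$\Big|\sum_i\Big\{g^\circ(Y_i)-\int gf\Big\}\Big|\le2L\Sigma\sqrt x.$$

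*(ii) There is a negligible event, not depending on g or x, such that outside it and a further event of probability at most $2e^{-x}$,*

$$\Big|\sum_i\Big\{g(Y_i)-\int gf\Big\}\Big|\le L^6\{x(n\|g\|^2+\|g\|_*^2)\}^{1/2}.$$

**Proof:** Put $\tau=\Sigma/\sqrt x$. Truncation changes the mean of the sum by at most $nL\|g\|^2/\tau\le L\Sigma\sqrt x$. Bernstein's inequality bounds its deviation by $(2nL\|g\|^2x)^{1/2}+2\tau x$. This gives (i).

For (ii), put $\Sigma^2=n\|g\|^2+\|g\|_*^2$. We claim that outside a negligible event,

$$\#\{i:|g(Y_i)|>t\}\le L^5\Sigma^2/t^2\quad\text{for all such }g\text{ and all }t>0.\tag{A.1}$$

By scaling, assume $\|g\|_*=1$. The claim is trivial for $t\ge1$ and for $t\le n^{-1/2}$. At the cost of a factor 4, it suffices to treat powers of two t in $(n^{-1/2}/2,1)$.

The function g is a weighted average of functions $\cos(2\pi k\cdot y+\alpha_k)$. Sample $m=\lceil16L^2/t^2\rceil$ of them and average. By Hoeffding's inequality, some realization is within $t/8$ of g on the grid of mesh $N^{-2}$. Both functions are $2\pi dN$-Lipschitz. After rounding the phases to multiples of $2\pi/N$, we obtain $\tilde g$ with $\|g-\tilde g\|_\infty\le t/4$. It belongs to a list of at most $e^{CmL}$ functions that does not depend on g. Moreover,

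$$\{|g|>t\}\subset\{|\tilde g|>t/2\}\subset\{|g|>t/4\},$$

and the last set has probability at most $16L\|g\|^2/t^2$.

A binomial variable exceeds twice its mean plus y with probability at most $e^{-y}$. Take $y=mL^2$, and use a union bound over the list and over t. Outside a negligible event, the count in (A.1) is then at most $(32nL\|g\|^2+17L^4)/t^2$. This proves the claim.

Integrating (A.1) over $t>\tau$ gives $\sum_i|g-g^\circ|(Y_i)\le L^5\Sigma\sqrt x$. Combine this with (i). ∎

**Proof of Lemma 2.4:** *The true spectrum is feasible.* By Hoeffding's inequality, outside a negligible event $\sqrt n|\hat\theta_k-\theta_k|\le L$ on Ω. Then s satisfies the first constraint in (1.3). Also, each of $1+s_k$ and $1+n|\hat\theta_k|^2$ is at most $3L^2$ times the other.

Fix a test w of size m and put $G_w=\sum w_k\theta_ke_k$. The integral $\int g_wf$ is the average of $G_w$ over the first group, and $n\int G_wf=\sum w_ks_k$. Furthermore,

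$$n\|G_w\|^2=\sum w_k^2s_k,\qquad\|G_w\|_*^2\le\|f\|^2\sum w_k^2\le L\sum w_k^2.$$

With $x=mL^2$, apply Lemma A.2(i) to $g_w$, conditionally on the first group, and apply Lemma A.2(ii) to $G_w$. This gives

$$\Big|T(w,m)-\sum w_ks_k\Big|\le L^8\Big\{m\sum w_k^2(1+s_k)\Big\}^{1/2}.$$

The exceptional probabilities for the individual tests sum to at most $\sum_{m\ge1}4e^{CmL-mL^2}$. So, outside a negligible event, s satisfies (1.3) on every shell. Then $\hat s$ does too, and for all $k\in\Omega$ and all tests,

$$|\hat s_k-s_k|\le4L\sqrt{s_k}+4L^2,\qquad\Big|\sum w_k(\hat s_k-s_k)\Big|\lesssim\Big\{m\sum w_k^2(1+s_k)\Big\}^{1/2}.\tag{A.2}$$

The rest of the proof is deterministic.

*The total error on a shell.* Put $\Delta=\varphi-\varphi'$, $u=2-\varphi-\varphi'$ and $\omega=\max(|1-\varphi|,|1-\varphi'|)\le3$. Then $|\Delta|+|u|=2\omega$, $|\Delta u|\le\omega^2$ and $\sum\omega_k^2s_k\le U$. The frequencies beyond N contribute at most 9 to D, so

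$$D\le9+\sum_lD_l,\qquad D_l=\Big|\sum_{\Omega_l}\Delta_ku_k(\hat s_k-s_k)\Big|.$$

Let $W_l=\sum_{\Omega_l}s_k/(1+s_k)$. By the definition of $\hat s$, the corresponding sum for $\hat s$ is at most $W_l$. Hence at most $4W_l$ frequencies in the shell have $\max(s_k,\hat s_k)\ge1$. At each of them, (A.2) gives $\omega_k|\hat s_k-s_k|\lesssim1+\omega_k^2s_k$. Over the other frequencies, $\sum(s_k+\hat s_k)\le4W_l$. Therefore

$$\sum_{\Omega_l}\omega_k|\hat s_k-s_k|\lesssim H_l,\qquad\text{where } H_l=W_l+\sum_{\Omega_l}\omega_k^2s_k.\tag{A.3}$$

Note that $\sum_lH_l\le2U$ and $H_l\le10\sum_{\Omega_l}s_k$.

*Approximation at one scale.* With $b=\lceil B\rceil$, apply Lemma A.1 to δ and δ′. The resulting contrast $w^{(m)}$ satisfies

$$|w^{(m)}|\le|\Delta u|\le6|\Delta|,\qquad|w^{(m)}-\Delta u|\le4\varepsilon(|\Delta|+|u|)=8\varepsilon\omega.\tag{A.4}$$

Its restriction to $\Omega_l$ is a test of size m. Applying (A.2) to this test and (A.3) to the remainder gives

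$$D_l\lesssim\sqrt{mQ}+BH_l/\sqrt m.\tag{A.5}$$

There are at most 2L shells, so summing proves (2.1).

*Approximation at all scales.* Let m run through the powers of 4 not exceeding N, and put $w^{(1/4)}=0$. Restricted to $\Omega_l$, the increment $w^{(m)}-w^{(m/4)}$ is a test of size m. By (A.4), it is bounded in modulus by $24bL\omega/\sqrt m$. By (A.2), each of the at most L increments contributes

$$\lesssim B\Big\{\sum_{\Omega_l}\omega_k^2(1+s_k)\Big\}^{1/2}.$$

By (A.3), the final remainder contributes $\lesssim BH_l/\sqrt N\le B$. Hence $D_l\lesssim B(|\Omega_l|+U)^{1/2}$. Using this bound when $2^l\le J$, and (A.5) otherwise, proves (2.2). ∎

**Proof of Lemma 2.5 and Theorem 2.3(b):** *The densities.* Let q be odd and $m=(q^d-1)/2$. Let r run over representatives of the m pairs $\pm r$ of nonzero elements of $(\mathbb Z/q\mathbb Z)^d$. Put $\sigma=2^{d+6}m/R$. Take $t=1$ for Lemma 2.5, and $t=\{R/(4m)\}^{1/2}$ for Theorem 2.3(b). In each case choose the largest q for which

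$$t\sigma\sqrt m\le B/3.\tag{A.6}$$

Then m is of exact order $(BR)^{2/3}$ in the first case and $B\sqrt R$ in the second. For large $C_0$, m exceeds both $B^2$ and any given constant, and $t\ge1$. Thus $\sigma\le t\sigma\le1$.

Put $K=\lfloor\sigma^{-2/d}\rfloor$, so that $2^{-d}\le\sigma^2K^d\le1$. Let $I_r=\{k:k\equiv r\bmod q,\ |k|<qK\}$, which has at most $(2K)^d$ elements. With independent fair signs $\zeta_k$ and independent Bernoulli(η) variables $v_r$, define

$$g_r(x)=2\sqrt{\sigma/n}\sum_{k\in I_r}\zeta_k\cos(2\pi k\cdot x),\qquad g=\sum_rv_rg_r.$$

The constant $\eta\le1/2$ will be chosen small, depending only on d, before $C_0$ is chosen. The spectrum of g equals $\sigma v_r$ on $\pm I_r$, and $n\|g\|^2\le2^{d+1}m/\sigma=R/32$. Its degree is at most $qK\le C(R^2/m)^{1/d}$.

In any fixed sum of the $g_r$, the squared coefficients of the signs add to at most $R/n\le\log^{-2}n$. Apply Hoeffding's inequality on a grid of size polynomial in n. It shows that such a sum has supremum norm at most 1/4, except with probability less than any power of $1/n$.

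Now condition the signs on $\|g_r\|_\infty\le1/4$ for every r. This keeps the blocks independent and at most doubles any probability. Put $f=1+g$ if $\|g\|_\infty\le1/2$, and $f=1$ otherwise. Let $\mathcal G$ be the set of possible f. The constant kernel shows that $\mathcal G\subset\mathcal F(B,R)$.

*What an estimator can gain.* We show that every estimator based on 3n observations satisfies

$$nE\|\tilde f-f\|^2\ge nE\|g\|^2-C\eta^2m-1,\tag{A.7}$$

where E includes the randomness in f, and C does not depend on η.

Fix r and reveal all the other blocks. Suppose that $f_0=1+g-v_rg_r$ has $\|f_0-1\|_\infty\le1/4$, so that $f=f_0+v_rg_r$. Let $\ell_\zeta=\prod_i(1+g_r/f_0)(X_i)$. The posterior mean of $v_rg_r$ is

$$\frac{\eta E_\zeta(g_r\ell_\zeta)}{1-\eta+\eta E_\zeta\ell_\zeta}.$$

The denominator is the marginal likelihood ratio with respect to sampling from $f_0$, and it is at least 1/2. So n times the mean squared norm of the posterior mean is at most

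$$2\eta^2\,E_{\zeta,\zeta'}\Big[n\langle g_r,g_r'\rangle\Big(1+\int g_rg_r'/f_0\Big)^{3n}\Big],$$

where $g_r'$ is an independent copy of $g_r$.

Take absolute values inside the expectation and remove the conditioning on the signs, at the cost of a factor 4. The variable $n\langle g_r,g_r'\rangle=2\sigma\,\zeta\cdot\zeta'$ has second moment $4\sigma^2|I_r|\le C$. Also $Y=3n\int g_rg_r'/f_0$ is a bilinear form in ζ and ζ′ with operator norm at most $8\sigma$. Given ζ, it is a sum of fair signs whose squared coefficients add to at most $64\sigma^2|I_r|\le C$. Hence $Ee^{2|Y|}\le C$, and by the Cauchy–Schwarz inequality the last display is at most $C\eta^2$.

Thus n times the conditional risk for estimating $v_rg_r$ is at least $nE\|v_rg_r\|^2-C\eta^2$. The blocks are orthogonal, and the cases with $\|f_0-1\|_\infty>1/4$ cost at most 1 in total. Summing over r proves (A.7).

*What a kernel can gain.* For $j\in(\mathbb Z/q\mathbb Z)^d$, put $V(j)=\sum_r2v_r\cos(2\pi r\cdot j/q)$. Let $V^\circ=V_+$ if $B\le3$, and $V^\circ=V$ otherwise. Let Φ be the Fejér kernel, with coefficients $\Phi_k=\prod_i\{1-|k_i|/(qK)\}_+$. These add to $K^d$ over every residue class modulo q. Define

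$$\kappa(x)=\frac\sigma{2q^d}\sum_jV^\circ(j)\Phi(x-j/q),\qquad\delta_v=1+t\Big(\kappa-\int\kappa\Big),\qquad G=\frac{\sigma^2K^d}{2q^d}\sum_jV^\circ(j)^2.$$

By Parseval's identity, $\sum_jV(j)^2=2q^d\sum v_r$. Hence $G\le\sum v_r$. The Cauchy–Schwarz inequality and (A.6) give $t\int|\kappa|\le t\sigma\sqrt m\le B/3$.

If $B\le3$, it follows that $\delta_v$ is a probability density. If $B>3$, then $\int\kappa=0$, and the coefficients of $t\kappa$ are $t\sigma v_r\Phi_k/2$ on $\pm I_r$ and zero elsewhere. In both cases $\delta_v\in\mathcal K_B$, with coefficients bounded by 1.

Let $\kappa_k$ be the coefficients of κ. Sum over residue classes, and use $V^\circ V=(V^\circ)^2$ and Parseval's identity. With s the spectrum of g, this gives

$$\sum_{k\ne0}s_k\kappa_k=G,\qquad\sum_k\kappa_k^2\le G/2.\tag{A.8}$$

For $j\ne0$, the variable $V(j)+\eta$ is centred and has variance $\tau^2=\eta(1-\eta)(2m-1)\ge\eta m/2$. Its fourth moment is at most $3\tau^4+4\tau^2$. When $\tau\ge8$, Hölder's inequality gives $E|V(j)+\eta|\ge\tau/2$, and so $EV(j)_+\ge\tau/4-\eta\ge\tau/8$. Therefore

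$$EG\ge c_1\eta m,\qquad c_1=2^{-d-9}.\tag{A.9}$$

*Conclusion for Lemma 2.5.* Here $t=1$ and $s_k\le1$ for $k\ne0$. So (A.8) bounds the value of (1.1) at $\delta_v$, computed with the spectrum of g, by $1+n\|g\|^2-G$. In particular this bound is at least 1. It therefore bounds $\inf_{\mathcal K_B}M$ whether $f=1+g$ or $f=1$. By (A.7) and (A.9), the average excess risk is at least $c_1\eta m-C\eta^2m-2$. This is at least $cm$ for small η and large $C_0$.

*Conclusion for Theorem 2.3(b).* Let $\mathcal D$ be the set of kernels $\delta_{v'}$ with $\sum v_r'\le2\eta m$. Each has $\sum_{k\ne0}\varphi_k^2\le t^2\eta m\le R/8$, and hence $M\le R$ at every $f\in\mathcal G$. With s now the spectrum of f, put

$$\Gamma(\delta)=\sum_{k\ne0}s_k(2\varphi_k-\varphi_k^2).$$

This differs from $\|\delta\|^2-M(\delta)$ by a term free of δ. Since $\sum_{k\ne0}s_k^2\le Cm$, we have $|\Gamma|\le Ctm$ on $\mathcal D$.

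Given a score $\hat S$, let $\tilde\delta$ maximize $\|\delta\|^2-\hat S(\delta)$ on $\mathcal D$. By Chebyshev's inequality, we have both $\sum v_r\le2\eta m$ and $f=1+g$, except with probability at most $2/(\eta m)$. In that case (A.8) gives $\Gamma(\delta_v)\ge2tG-\sigma t^2G/2\ge tG$, and also $\Gamma(\tilde\delta)\ge\Gamma(\delta_v)-\mathrm{Err}(\hat S)$. Hence

$$E\Gamma(\tilde\delta)\ge t(c_1\eta m-C/\eta)-E\,\mathrm{Err}(\hat S).$$

Put $\alpha=c_1/4$. The data-driven kernel $1+(\alpha/t)(\tilde\delta-1)$ has

$$M\le1+n\|g\|^2-\alpha\Gamma(\tilde\delta)/t+2\alpha^2\eta m.$$

Apply it to n further observations, and compare with (A.7) by means of (1.2). This yields

$$E\,\mathrm{Err}(\hat S)/t\ge c_1\eta m/2-C/\eta-(C\eta^2m+2)/\alpha.$$

The right side is at least $cm$ for small η and large $C_0$. Finally, $tm=\sqrt{Rm}/2$ is of order $B^{1/2}R^{3/4}$. ∎

**Proof of Lemma 4.2:** Put $a=\sqrt n\,\theta$ and $z^{(j)}=\sqrt n(\hat\theta^{(j)}-\theta)$. The coefficients of $\sqrt n(\tilde f-f)$ are $P+Y$, where

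$$P=\Big(\frac{\psi^{(1)}+\psi^{(2)}}2-1\Big)a,\qquad Y=\frac{\psi^{(1)}z^{(2)}+\psi^{(2)}z^{(1)}}2.$$

Write $\psi=\psi^{(1)}$, $z=z^{(1)}$, $\bar\psi=E\psi$, $\chi=E(\psi z)$ and $V=E\|(\psi-\bar\psi)a\|^2$. The two groups are independent, $Ez=0$, and $E|z_k|^2\le n/(2h)$. Therefore

$$E\|P\|^2=E\|(1-\psi)a\|^2-\frac V2,\qquad E\|Y\|^2\le\frac n{4h}E\|\psi\|^2+\frac{\|\chi\|^2}2,$$

$$2E\langle P,Y\rangle=E\langle(\psi-\bar\psi)\bar\psi a,z\rangle.$$

All these sequences are coefficients of real functions, so the inner products are real.

As ψ runs through its possible values, the sequences $\gamma=(\psi-\bar\psi)\bar\psi a$ and $\gamma=\chi\psi$ form a nonrandom family of size at most $2e^{CmL}$. Apply Lemma A.2(ii) with $x=mL^2$. Outside a negligible event, every member satisfies

$$|\langle\gamma,z\rangle|\lesssim\sqrt m\Big(\|\gamma\|+n^{-1/2}\sum|\gamma_k|\Big).$$

On the negligible event, these inner products are at most $N^C$. We have $|\psi_k|\le2$ and $\|\bar\psi\|^2\le E\|\psi\|^2\lesssim n$. The Cauchy–Schwarz inequality therefore gives

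$$|E\langle P,Y\rangle|\lesssim\sqrt{mV}+1,\qquad\|\chi\|^2=E\langle\chi\psi,z\rangle\lesssim\sqrt m\,\|\chi\|+1.$$

Thus $\|\chi\|^2\lesssim m$ and $2E\langle P,Y\rangle-V/2\lesssim m$. Since $n/(4h)=1+O(n^{-1})$, adding the three terms proves the lemma. ∎
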